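# The Duality Gap of Multiple-Source Localization: A Sharp Noise Threshold and the Exact Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—Least-squares localization from squared distances can be solved globally for one source, but is NP-hard for many. We determine when the rank-constrained Lagrangian dual of Qi, Xiu and Yuan solves the multiple-source problem on a large random network. The $n$ nodes are sampled from a fixed, compactly supported distribution that gives no mass to hyperplanes. At most a fixed fraction (less than one) of them are anchors, and possibly none. All squared distances involving a source are measured, with independent Gaussian errors of variance $\sigma^2$. We prove a sharp threshold at $\sigma_*^2=\tau^2n/(2\log n)$, where $\tau$ is the distance from noiseless data to the "hard case" of a single-source trust-region subproblem. If $\sigma$ is below $\sigma_*$ by any fixed factor, then with high probability the duality gap is zero and the dual yields the unique global minimizer. If $\sigma$ is above $\sigma_*$ by any fixed factor and $\sigma=o(\sqrt n)$, then the gap equals $n^2\exp(-(\tau^2+o(1))n/(2\sigma^2))$. When the support contains the centroid, $\tau$ is twice the smallest eigenvalue of the covariance matrix.

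**Index Terms**—Euclidean distance matrix, Lagrangian duality, generalized trust-region subproblem, phase transition.

## I. INTRODUCTION

Recovering positions from noisy distances is a basic task in sensor networks and in multidimensional scaling. The least-squares (LS) criterion on squared distances is nonconvex. For a single source it can still be minimized globally: Beck, Stoica and Li [3] wrote it as a generalized trust-region subproblem (GTRS), whose solutions were characterized by Moré [10]. For many sources the problem is NP-hard, already on a line without anchors [5].

Qi, Xiu and Yuan [11], building on [12], proposed a route from one source to many. They seek a nearest Euclidean distance matrix (EDM), dualize the linear constraints, and keep the rank constraint inside the Lagrangian. The dual is an unconstrained convex problem. They showed that its gap vanishes if an eigenvalue condition holds at a dual solution, related it to the GTRS for one source, and reported good numerical results for many sources. Their condition can be checked only after solving the dual. It does not say how much noise the method tolerates, or whether the connection with the GTRS survives when the sources interact.

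Related work leaves these questions open. Cifuentes et al. [6] prove that Lagrangian relaxations of quadratic problems, including a one-dimensional EDM problem, remain exact under sufficiently small perturbations. Javanmard and Montanari [8] bound the estimation error of a semidefinite relaxation, which need not return the LS minimizer. The LS criterion has spurious local minima [13], [7]. One extra dimension removes them for complete data [16], but that theorem excludes noise and anchors.

The closest analogues concern synchronization. The semidefinite relaxation of phase synchronization is exact up to noise of order $\sqrt{n/\log n}$, by a result of Zhong and Boumal [17] that improves [2]. For binary labels, Bandeira [1] obtained a sharp recovery threshold that is decided by the single worst node. We borrow this viewpoint, as well as the leave-one-out device of [17].

This paper makes three contributions for complete measurements on a random network.

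(i) We find the noise threshold for zero duality gap, including its constant. It does not depend on the proportion of anchors.

(ii) Above the threshold, and for $\sigma=o(\sqrt n)$, we find the exponent of the gap. The lower bound does not assume that the dual optimum is attained. We show that a small gap forces the solution to depend on the data in a nearly Lipschitz way, and that the hard case of the GTRS is a topological obstruction to such dependence.

(iii) We extend the connection between the dual and the GTRS to many sources. Apart from a controlled number of exceptions, each source in a global minimizer solves a slight perturbation of its own single-source problem.

We now describe the model. Fix $r\ge1$, $\alpha<1$, and a compactly supported probability measure $\nu$ on $\mathbb R^r$ that gives no mass to hyperplanes. Take its mean to be zero. Let $\Sigma$ be its covariance matrix and $\lambda:=\lambda_{\min}(\Sigma)>0$.

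The positions $p_1,\dots,p_n$ are independent samples from $\nu$. The nodes in $A:=\{1,\dots,m\}$ are anchors, where $m=m(n)$ is any sequence with $0\le m\le\alpha n$. The remaining nodes form the set $S$ of sources. The data are
$$D_{ij}=|p_i-p_j|^2+\sigma W_{ij}.$$
The symmetric matrix $W$ vanishes on the diagonal and on $A\times A$. Its other entries above the diagonal, which we call *free*, are independent of each other and of the positions.

Let $e$ be the vector of ones and $J:=I-ee^T/n$. Let $\mathcal M$ be the space of symmetric matrices supported on the diagonal and on $A\times A$. Put
$$\mathcal C:=\{Y=Y^T:\ -JYJ\succeq0,\ \operatorname{rank}(JYJ)\le r\}.$$
The LS problem and its dual are
$$v_p:=\min\{\tfrac12\|Y-D\|^2:\ Y\in\mathcal C,\ Y-D\perp\mathcal M\},\tag{1}$$
$$v_d:=\sup_{M\in\mathcal M}\theta(M),\qquad \theta(M):=\min_{Y\in\mathcal C}L(Y,M),\tag{2}$$
where $L(Y,M):=\frac12\|Y-D\|^2+\langle M,Y-D\rangle$. Up to the sign of $Y$, these are problems (9) and (10) of [11], with $n-m$ sources.

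For $x\in\mathbb R^r$ define two vectors in $\mathbb R^{r+1}$,
$$\Phi(x):=(2\Sigma^{1/2}x,\ |x|^2),\qquad N(x):=(\Sigma^{-1/2}x,\ -1),$$
and set
$$\mathcal H:=\{\Phi(x)-2\lambda N(x):x\in\mathbb R^r\},\qquad \tau:=\operatorname{dist}(\Phi(\operatorname{supp}\nu),\mathcal H),\qquad \sigma_*:=\tau\sqrt{\frac n{2\log n}}.$$
We will see that $\tau\ge2\lambda$, with equality if $0\in\operatorname{supp}\nu$. We write *whp* for "with probability tending to one as $n\to\infty$".

**Theorem 1.1:** Consider the above model and fix $\delta\in(0,1)$.

(i) Suppose that $\sigma\le(1-\delta)\sigma_*$ and that the free entries satisfy $\mathbb E\exp(zW_{ij})\le\exp(z^2/2)$ for all real $z$. Then whp $v_p=v_d$, and there is an optimal $M$ in (2) for which the $r$th and $(r+1)$th largest eigenvalues of $J(M-D)J$ differ by at least a positive constant times $n$. The projection of $D-M$ onto $\mathcal C$ is the unique solution of (1).

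(ii) Suppose that $\sigma\ge(1+\delta)\sigma_*$, that $\sigma=o(\sqrt n)$, and that the free entries are standard Gaussian. Then whp $v_p>v_d$, and
$$v_p-v_d=n^2\exp\Big(-\frac{(\tau^2+o(1))\,n}{2\sigma^2}\Big),$$
where the $o(1)$ term tends to zero in probability.

Thus, for Gaussian noise with $\sigma=\kappa\sigma_*$ and $\kappa$ fixed, the gap is $0$ when $\kappa<1$ and $n^{2-1/\kappa^2+o(1)}$ when $\kappa>1$. The restriction $\sigma=o(\sqrt n)$ is a natural one. If $\sigma$ is at least of order $\sqrt n$, a source cannot be located consistently even when all other positions are known, because the Kullback–Leibler divergence between two candidate positions is $O(n/\sigma^2)$.

Sect. II collects background, and Sect. III gives two deterministic bounds on the gap. Sect. IV reduces the network problem to single-source problems. Thm. 1.1 is proved in Sect. V. Sect. VI evaluates the threshold in examples, and Sect. VII concludes.

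## II. BACKGROUND AND CONVENTIONS

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $|\cdot|$ for length in $\mathbb R^r$ or $\mathbb R^{r+1}$. For a matrix $Z$, the column vector $Z_i$ is its $i$th row, and $Z_T$ consists of the rows indexed by $T$. We put $\|Z\|_{(k)}:=\max_{|T|=k}\|Z_T\|$.

**(a) Distance matrices.** The feasible points of (1) are the matrices $Y_{ij}=|x_i-x_j|^2$, where $x_i\in\mathbb R^r$ and $(x_i)_{i\in A}$ is congruent to $(p_i)_{i\in A}$. We always center the configuration $X\in\mathbb R^{n\times r}$, so that $X^Te=0$ and $-JYJ=2XX^T$. To project a symmetric matrix $Z$ onto $\mathcal C$, one leaves $Z-JZJ$ unchanged and retains the positive parts of the $r$ largest eigenvalues of $-JZJ$ [11, Lemmas 3.1 and 3.2].

We also use the Procrustes bound [14, Lemma 5.4]. For $X,P\in\mathbb R^{n\times r}$,
$$2(\sqrt2-1)\,\lambda_{\min}(P^TP)\min_{O^TO=I}\|XO-P\|^2\le\|XX^T-PP^T\|^2.\tag{3}$$

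**(b) The GTRS.** Suppose that $x$ globally minimizes $\sum_j(|x-a_j|^2-d_j)^2$, with residuals $\omega_j=|x-a_j|^2-d_j$. Let $\bar a$ be the mean of the $a_j$. The conditions of [10, Thm. 3.2], in the form used in [3] and [11, Sect. IV], give
$$\sum_j\omega_j(x-a_j)=0,\qquad \Big(\sum_j\omega_j\Big)I+2\sum_j(a_j-\bar a)(a_j-\bar a)^T\succeq0.\tag{4}$$
The *hard case* occurs when the last matrix is singular.

**(c) Probability and extension.** A variable $\zeta$ is $b$-sub-Gaussian if $\mathbb E\exp(z\zeta)\le\exp(b^2z^2/2)$ for all $z$. If every unit marginal of $\zeta\in\mathbb R^d$ has this property, an $a$-net of the sphere gives
$$\mathbb P(\|\zeta\|>z)\le(1+2/a)^d\exp\big(-(1-a)^2z^2/(2b^2)\big),\qquad 0<a<1.\tag{5}$$
Also, $\|W\|_2\le C\sqrt n$ whp [15]. A $b$-Lipschitz function of a standard Gaussian vector has variance at most $b^2$, and is $b$-sub-Gaussian after centering [4]. By Kirszbraun's theorem [9], a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

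**(d) Standing conventions.** In case (i) of Thm. 1.1 we may rescale $W$ and assume $\sigma=(1-\delta)\sigma_*$. Put
$$\varepsilon:=\sigma/\sqrt n,\qquad G:=\sigma W/n.$$
In both cases $c/\sqrt{\log n}\le\varepsilon\to0$, and $\|G\|_2\le C\varepsilon$ whp. We fix $0<\gamma<\min\{1,\tau/4\}$. The positive constants $c,C$ may depend on $\nu,\alpha,\delta,\gamma$ and may change from line to line. Throughout, $n$ is large.

We subtract the sample mean from the $p_i$, collect them in $P$, and condition on $P$. The following properties hold whp and will be assumed.

(P1) Each $p_i$ is within $n^{-1/3}$ of $\operatorname{supp}\nu$, and $\|P^TP/n-\Sigma\|\le n^{-1/3}$.

(P2) All $r+1$ singular values of $[e,P]_S$ are at least $c\sqrt n$.

(P3) If $m\ge1$, then $[e,P]_A$ has rank $\min\{m,r+1\}$, and its nonzero singular values are at least $\varepsilon^{1/4}\sqrt m$.

The first two follow from Chebyshev's inequality. For (P3), consider the singular value of index $\min\{m,r+1\}$ before centering, divided by $\sqrt m$. Almost surely it is positive for every $m$ and has a positive limit as $m\to\infty$. Its infimum over $m$ is therefore almost surely positive, and centering changes it by a bounded factor.

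## III. TWO BOUNDS ON THE DUALITY GAP

The first lemma turns an approximate dual certificate into an upper bound on the gap.

**Lemma 3.1:** Let $Y$ be feasible for (1), with a configuration $X$ of rank $r$. Let $\Pi_X$ be the orthogonal projector onto the range of $[e,X]$. Suppose that $0<b<1$ and that the symmetric matrix $\Omega$ satisfies
$$M:=D-Y-\Omega\in\mathcal M,\qquad \Omega\succeq-2(1-b)\lambda_{\min}(X^TX)\,I.$$
Then $v_p-v_d\le\|\Omega\Pi_X\|^2/b$.

If $\Omega\Pi_X=0$, then $M$ solves (2), and $Y$ is both the unique projection of $D-M$ onto $\mathcal C$ and the unique solution of (1). In this case the $r$th eigenvalue gap of $J(M-D)J$ is at least $2b\lambda_{\min}(X^TX)$.

*Proof:* Put $\Omega^\perp:=(I-\Pi_X)\Omega(I-\Pi_X)$. By Sect. II(a), $Y$ is a projection of $Y+\Omega^\perp/(1-b)$ onto $\mathcal C$. Hence
$$\langle\Omega^\perp,Y'-Y\rangle\le\tfrac{1-b}2\|Y'-Y\|^2\qquad\text{for all }Y'\in\mathcal C.$$
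Since $\|\Omega-\Omega^\perp\|\le\sqrt2\|\Omega\Pi_X\|$, we obtain
$$\begin{aligned}L(Y',M)-L(Y,M)&=\tfrac12\|Y'-Y\|^2-\langle\Omega,Y'-Y\rangle\\&\ge\tfrac b2\|Y'-Y\|^2-\sqrt2\,\|\Omega\Pi_X\|\,\|Y'-Y\|.\end{aligned}$$
The last expression is at least $-\|\Omega\Pi_X\|^2/b$, and $L(Y,M)\ge v_p$. This proves the bound.

If $\Omega\Pi_X=0$, the same inequality makes $Y$ the unique minimizer of $L(\cdot,M)$ on $\mathcal C$. Moreover $J(M-D)J=2XX^T-\Omega$ with $\Omega X=0$, which gives the eigenvalue gap. ∎

The second lemma shows that a small gap forces the objective to grow when the distances of the points from their centroid change.

**Lemma 3.2:** Let $Y$ be optimal and $Y'$ feasible for (1), with configurations $X$ and $X'$. Put $d_i:=|x_i'|^2-|x_i|^2$. Then
$$\tfrac n2\|d\|^2\le\big(\tfrac12\|Y'-D\|^2-v_p\big)+2(v_p-v_d).$$

*Proof:* Write $\mathcal N(Z):=Z-JZJ$. This is an orthogonal projection, and $\mathcal C$ is invariant under translations by its range. Minimizing $L$ over these translations gives, for every $M\in\mathcal M$,
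$$\tfrac12\|Y'-D\|^2=L(Y',M)\ge\theta(M)+\tfrac12\|\mathcal N(Y'-D+M)\|^2.$$
Adding the same inequality for $Y$ yields
$$\tfrac12\|Y'-D\|^2+v_p\ge2\theta(M)+\tfrac14\|\mathcal N(Y'-Y)\|^2.$$
The matrix $\mathcal N(Y'-Y)=de^T+ed^T$ has squared norm at least $2n\|d\|^2$. Now take the supremum over $M$. ∎

## IV. REDUCTION TO THE GTRS

### A. The Limiting Single-Source Problem

For a random anchor $a$ with law $\nu$,
$$\mathbb E\big(|x-a|^2-|p-a|^2\big)^2=|\Phi(x)-\Phi(p)|^2.$$
The limiting single-source problem with data $y\in\mathbb R^{r+1}$ is accordingly $\min_x|\Phi(x)-y|^2$. Its stationarity condition is
$$y=\Phi(x)+\rho N(x)$$
for some scalar $\rho$. We then call $(x,\rho)$ a *critical pair for $y$*. For such a pair, expanding the square gives
$$|\Phi(x')-y|^2-|\Phi(x)-y|^2=2(x'-x)^T(2\Sigma+\rho I)(x'-x)+(|x'|^2-|x|^2)^2.\tag{6}$$
Thus $x$ is a global minimizer if $\rho\ge-2\lambda$, and $\mathcal H$ is the set of data in the hard case.

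For $y=\Phi(x)-2\lambda N(x)$, identity (6) gives $|\Phi(p)-y|\ge2\lambda|N(x)|\ge2\lambda$, with equality when $p=x=0$. Hence $\tau\ge2\lambda$, and $\tau=2\lambda$ if $0\in\operatorname{supp}\nu$.

Let $\Pi$ be the orthogonal projector of $\mathbb R^r$ onto $\mathcal V:=\ker(\Sigma-\lambda I)$. We apply $\Pi$ to a vector in $\mathbb R^{r+1}$ by first discarding its last coordinate. For a critical pair,
$$\Pi y=\lambda^{-1/2}(2\lambda+\rho)\,\Pi x.\tag{7}$$
Finally, let $\mathcal Y:=\{y:\operatorname{dist}(y,\Phi(\operatorname{supp}\nu))\le\tau-\gamma\}$.

**Lemma 4.1:**

(a) Every critical pair for $y$ satisfies $|x|\le C(1+|y|)$.

(b) There are $c_0\in(0,\lambda)$ and a bounded Lipschitz map $\Psi:\mathbb R^{r+1}\to\mathbb R^r$ with the following property. If $(x,\rho)$ is a critical pair for $y\in\mathcal Y$ and $\rho\ge-2\lambda-c_0$, then $\rho\ge-2\lambda+c_0$ and $x=\Psi(y)$.

(c) Let $y_0=\Phi(x_0)-2\lambda N(x_0)$ with $\Pi x_0\ne0$. There is $\beta\in(0,\gamma)$ such that $|\Pi x|\ge\beta$ whenever $(x,\rho)$ is a critical pair for $y$ with $|y-y_0|\le4\beta$ and $\rho\ge-2\lambda-\beta$.

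*Proof:* (a) Write $y=(\hat y,y_{r+1})$. If $\rho\le0$, then $|x|^2\le y_{r+1}$. If $\rho>0$, then $x=(2\Sigma+\rho I)^{-1}\Sigma^{1/2}\hat y$.

(b) For $y\in\mathcal Y$, the point $x$ is bounded by (a), and
$$\gamma\le\operatorname{dist}(y,\mathcal H)\le|\rho+2\lambda|\,|N(x)|.$$
So $|\rho+2\lambda|>c_0$ for a small constant $c_0$. Take two pairs as in the statement, for $y$ and $y'$, and add their two identities (6). The result is
$$4c_0|x-x'|^2\le2\langle\Phi(x')-\Phi(x),\,y'-y\rangle\le C|x-x'|\,|y-y'|.$$
Hence $y\mapsto x$ is well defined and Lipschitz wherever such a pair exists. Extend it by Kirszbraun's theorem and compose with the projection onto a large ball.

(c) Suppose not. Letting $\beta\to0$ and using (a), we get a critical pair $(x,\rho)$ for $y_0$ with $\rho\ge-2\lambda$ and $\Pi x=0$. Both $x$ and $x_0$ are then global minimizers. Identity (6) at $x_0$ forces $x-x_0\in\mathcal V$ and $|x|=|x_0|$. Therefore $|\Pi x|=|\Pi x_0|>0$, a contradiction. ∎

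### B. Optimality Conditions for the Network

The effective noise at node $i$ is the linear function of $W$ given by
$$\phi_i:=\big(-\Sigma^{-1/2}(GP)_i,\ (Ge)_i\big)\in\mathbb R^{r+1}.$$
Let $\phi$ be the matrix with these rows, and put $y_i:=\Phi(p_i)+\phi_i$. By (P1), the unit marginals of $\phi_i$ are $(1+o(1))\varepsilon$-sub-Gaussian. For Gaussian noise and $i\in S$, the covariance matrix of $\phi_i$ is $\varepsilon^2(I+o(1))$.

Let $Y$ be any solution of (1). Choose its configuration $X$ as close to $P$ as possible, and put
$$V:=X-P,\quad h_i:=|x_i|^2-|p_i|^2,\quad \omega:=Y-D,\quad \rho:=\omega e/n,\quad R:=GV.$$
There are an orthogonal matrix $O$ and a vector $t$ such that $x_i=Op_i+t$ for $i\in A$. If $m=0$, take $(O,t)=(I,0)$.

The *parameter* of the solution is $\xi:=(Q_1,Q_2,w,\bar h,O,t)$, where
$$Q_1:=2(X^TX/n-\Sigma),\quad Q_2:=2X^TV/n,\quad w:=-X^Th/n,\quad\bar h:=e^Th/n.$$
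Its dimension does not depend on $n$. With $v_i$ denoting the rows of $V$, define
$$u_i:=-\Big(\Sigma^{-1/2}\big((GV)_i+Q_1v_i+Q_2p_i+w\big),\ \bar h\Big).\tag{8}$$

**Lemma 4.2:** If $\|G\|_2\le C\varepsilon$, every solution of (1) has the following properties.

(a) The norms $\|V\|,\|h\|,\|\rho\|$ are at most $C\varepsilon\sqrt n$, and $\|\omega\|_2\le C\varepsilon n$. The components $Q_1,Q_2,w,\bar h$ have norm at most $C\varepsilon$, and $|t|\le C\sqrt n$.

(b) For $i\in S$,
$$\rho_ix_i+(2\Sigma+Q_1)v_i+Q_2p_i+w+(GX)_i=0,\tag{9}$$
and $(x_i,\rho_i)$ is a critical pair for $y_i+u_i$. Moreover,
$$\rho_i\ge-2\lambda-C\varepsilon,\qquad |x_i|\le C(1+|\phi_i|+|R_i|),\qquad |u_i|\le C|R_i|+C\varepsilon(1+|\phi_i|).$$

(c) With $F:=(\omega[e,X])_A/n$, we have
$$\|V_A\|+\|F\|\le C\big(\varepsilon\sqrt m+\|\phi_A\|+\|R_A\|\big).$$

*Proof:* (a) Let $Y^*$ be the true EDM and $H:=XX^T-PP^T$. Then
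$$Y-Y^*=he^T+eh^T-2H$$
has rank at most $2r+2$ and squared norm at least $2n\|h\|^2+4\|H\|^2$. Optimality gives $\|Y-Y^*\|^2\le2n\langle G,Y-Y^*\rangle$, and hence $\|Y-Y^*\|\le C\varepsilon n$. The claims follow from (3), (P1), and $\omega=Y-Y^*-nG$.

(b) Since $X$ and $P$ are centered,
$$\rho=h+\bar he-Ge,\qquad \omega X=eh^TX-2HX-nGX.\tag{10}$$
Each source globally solves its single-source problem when the other points are held fixed. The equation in (4) and the second identity in (10) give (9). Multiply (9) by $\Sigma^{-1/2}$ and append the first identity in (10). This gives $\Phi(x_i)+\rho_iN(x_i)=y_i+u_i$.

The scatter matrix of the other $n-1$ points is at most $X^TX$. The inequality in (4) therefore gives
$$\rho_i\ge-2\lambda_{\min}(X^TX)/n\ge-2\lambda-C\varepsilon.$$
The last two bounds follow from Lemma 4.1(a) and $|u_i|\le C|R_i|+C\varepsilon(1+|x_i|)$.

(c) Move each anchor from $x_i$ to $p_i$ and leave the sources in place. The resulting EDM is feasible. Its residuals on $A\times S$ are
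$$\omega'_{ij}=h_j-2p_i^Tv_j-nG_{ij}.$$
The original residuals on this block are $\omega'+ZU^T$, where $Z:=[h,-2V]_A$ and $U:=[e,X]_S$. Optimality gives $\|ZU^T\|^2\le-2\langle\omega'U,Z\rangle$.

By (P2) and (a), all singular values of $U$ are of order $\sqrt n$. Hence $\|Z\|\le C\|\omega'U\|/n$. The same bound holds for $F=(\omega'U+ZU^TU)/n$. Finally, (a) and the vanishing of $G$ on $A\times A$ give
$$\|\omega'U\|/n\le C\varepsilon\sqrt m+\|(G[e,X])_A\|\le C\big(\varepsilon\sqrt m+\|\phi_A\|+\|R_A\|\big).\qquad∎$$

### C. Decoupling the Sources

Call a node *regular* if $|\phi_i|\le\tau-2\gamma$ and $|R_i|\le\eta$. Here the constant $\eta\in(0,1)$ is so small that Lemma 4.2(b) gives $|u_i|\le\gamma/2$ at every regular source. At such a source, $y_i+u_i\in\mathcal Y$. Lemma 4.1(b) then shows that
$$x_i=\Psi(y_i+u_i),\qquad\rho_i\ge-2\lambda+c_0.\tag{11}$$

We measure the irregular nodes by
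$$E:=\sum_{i\text{ irregular}}(1+|\phi_i|+|R_i|)^2,$$
and we put
$$q:=\exp\Big(-\frac{(\tau-3\gamma)^2}{2\varepsilon^2}\Big),\qquad s:=nq,\qquad k:=\lceil nq^{3/2}\rceil.$$

**Proposition 4.3:** Whp, $\|\phi\|_{(k)}\le C\sqrt k$, and every solution of (1) satisfies
$$E\le s,\qquad\|R\|_{(k)}\le C\varepsilon\sqrt k.$$

In particular, the interaction term $R_i$ is $O(\varepsilon)$ outside a set of fewer than $k$ nodes. Above the threshold, this set is much smaller than the set of sources near the hard case, a fact needed in Sect. V-C.

*Proof:* We have $1+\log(n/k)\le C/\varepsilon^2$. Consequently, both $\log\binom nk$ and $\log n$ are at most $Ck/\varepsilon^2$. For $|T|=k$, the unit marginals of $\phi_T$ are $C\varepsilon$-sub-Gaussian. So (5) and a union bound give $\|\phi\|_{(k)}\le C\sqrt k$ whp.

Let $E_0$ be the sum of $(1+|\phi_i|)^2$ over the nodes with $|\phi_i|>\tau-2\gamma$. Using (5) with a small fixed $a$, we get $\mathbb EE_0\le s\exp(-c/\varepsilon^2)$. By Markov's inequality, whp
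$$E_0\le\varepsilon^2s.\tag{12}$$

*Step 1: A contractive system.* Let $C_0$ be a large constant, chosen in Step 3. Let $\Xi$ be the set of tuples $\xi$ whose first four components obey the bounds in Lemma 4.2(a), and for which $O$ is orthogonal and
$$|t|\le C_0,\qquad \sum_{i\in A}|Op_i+t-p_i|^2\le C\varepsilon^2n.$$
For $\xi\in\Xi$ and $B\in\mathbb R^{n\times r}$, consider the following equations in an unknown $V$, where $u_i$ is given by (8):
$$v_i=\begin{cases}\Psi(y_i+u_i)-p_i+B_i,&i\in S,\\ Op_i+t-p_i+B_i,&i\in A.\end{cases}\tag{13}$$
When $\|G\|_2\le C\varepsilon$, the right side is $C\varepsilon$-Lipschitz in $V$. There is thus a unique solution $V(\xi,B)$, and it is $2$-Lipschitz in $B$.

For $|T|=k$, let $G^{(T)}$ be $G$ with the rows and columns in $T$ set to zero. Define $V^{(T)}(\xi,B)$ by using $G^{(T)}$ in both $y_i$ and $u_i$, and by replacing the equations for $i\in T$ with $v_i=0$. If $\|G^{(T)}\|_2$ exceeds the above bound, set $V^{(T)}:=0$. Then $V^{(T)}$ is independent of the rows of $G$ in $T$.

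Since $\Psi(\Phi(p_i))=p_i$, contraction gives
$$\|V^{(T)}(\xi,0)\|\le C\varepsilon\sqrt n.$$
It also shows that $V^{(T)}$ is $2$-Lipschitz in $B$, and $C\sqrt n$-Lipschitz in $\xi$ when $\|B\|\le\sqrt n$.

Now compare $V=V(\xi,B)$ with $V^{(T)}=V^{(T)}(\xi,B)$. Outside $T$, the change in $\phi$ has norm at most $C\varepsilon\sqrt k$, and the matrix $GV-G^{(T)}V^{(T)}$ agrees with $G(V-V^{(T)})$. Therefore
$$\|V-V^{(T)}\|\le\|V_T\|+C\varepsilon\sqrt k+C\varepsilon\|V-V^{(T)}\|.$$
As $\Psi$ and $t$ are bounded, it follows that
$$\|V-V^{(T)}\|\le C\big(\sqrt k+\|B\|_{(k)}\big).\tag{14}$$

*Step 2: A uniform estimate.* Let $\mathcal B$ be the set of matrices $B$ with at most $s$ nonzero rows and $\|B\|^2\le s$. We claim that whp
$$\|GV(\xi,B)\|_{(k)}\le C\varepsilon\big(\sqrt k+\|B\|_{(k)}\big)\qquad\text{for all }\xi\in\Xi,\ B\in\mathcal B.\tag{15}$$

If $Z_T=0$ and $Z$ is independent of the rows of $G$ in $T$, then (5) gives
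$$\mathbb P\big(\|(GZ)_T\|>2z\varepsilon\|Z\|/\sqrt n\big)\le5^{rk}\exp(-z^2/2).\tag{16}$$
Take a $(1/n)$-net of $\Xi$ with at most $n^C$ points. Apply (16) with $Z=V^{(T)}(\xi,0)$ and $z=C\sqrt k/\varepsilon$. Whp we obtain $\|(GZ)_T\|\le C\varepsilon\sqrt k$ for all $T$ and all net points.

If $s<1$, then $\mathcal B=\{0\}$. Otherwise $k\le2s$, and $\mathcal B$ has a $\sqrt k$-net of size at most
$$(3n/s)^s\big(1+2\sqrt{s/k}\big)^{rs}\le\exp(Cs/\varepsilon^2).$$
Apply (16) with $Z=V^{(T)}(\xi,B)-V^{(T)}(\xi,0)$ and $z=C\sqrt s/\varepsilon$. Since $\|Z\|\le2\sqrt s$, whp
$$\|(GZ)_T\|\le Cs/\sqrt n\le Cq^{1/4}\sqrt k\le C\varepsilon\sqrt k$$
for all $T$ and all points of both nets.

The Lipschitz bounds and $\|G\|_2\le C\varepsilon$ extend the estimate $\|(GV^{(T)})_T\|\le C\varepsilon\sqrt k$ from the nets to all of $\Xi\times\mathcal B$. Together with (14), this proves (15).

*Step 3: A global minimizer solves (13).* Take any solution of (1), with its parameter $\xi$. For $i\in S$, define $B_i$ so that (13) holds. By (11), $B_i=0$ at regular sources. At the other sources, Lemma 4.2(b) gives $|B_i|\le C(1+|\phi_i|+|R_i|)$.

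If $|t|\le C_0$, put $B_A:=0$. Otherwise replace $(O,t)$ in $\xi$ by $(I,0)$ and put $B_A:=V_A$. In this second case, for $C_0$ large, every anchor has $|t|/2\le|v_i|\le2|t|$, with the original $t$. Lemma 4.2(c) gives $\|V_A\|^2\le C(m+E)$, with $C$ independent of $C_0$. A large enough $C_0$ therefore ensures $m\le\|V_A\|^2\le CE$. Since the rows of $V_A$ have comparable lengths, Lemma 4.2(c) also gives, for $|T|=k$,
$$\|V_{A\cap T}\|^2\le16\,\frac{\min\{k,m\}}m\,\|V_A\|^2\le C\big(k+\|\phi\|_{(k)}^2+\|R\|_{(k)}^2\big).$$

In both cases $V=V(\xi,B)$ with $\xi\in\Xi$. The matrix $B$ has at most $CE$ nonzero rows, and
$$\|B\|^2\le CE,\qquad\|B\|_{(k)}\le C\big(\sqrt k+\|R\|_{(k)}\big).\tag{17}$$

*Step 4: The correction $B$ lies in $\mathcal B$.* Put $R^0:=GV(\xi,0)$. By (15), fewer than $k$ rows of $R^0$ have length above $\eta/2$, and their squared lengths sum to at most $C\varepsilon^2k$. Also $\|R-R^0\|\le C\varepsilon\|B\|$. If $|R_i|>\eta$ and $|R_i^0|\le\eta/2$, then $|R_i|\le2|R_i-R^0_i|$. Using (12) and (17), we find
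$$E\le CE_0+C\sum_{|R_i|>\eta}|R_i|^2\le C\varepsilon^2(s+k+E).$$
Either $E=0$, or $E\ge1$ and hence $k\le s+E$. In both cases $E\le C\varepsilon^2s$. Thus $E\le s$ and $B\in\mathcal B$.

Now (15) and (17) give $\|R\|_{(k)}\le C\varepsilon(\sqrt k+\|R\|_{(k)})$, which proves the remaining bound. ∎

## V. THE THRESHOLD AND THE SIZE OF THE GAP

### A. Upper Bound and Zero Duality Gap

**Proposition 5.1:** Whp, $v_p-v_d\le Cns$. If $s<1$, then whp all conclusions of Thm. 1.1(i) hold.

*Proof:* We work on the event of Prop. 4.3. By Markov's inequality we may also assume $\|\phi_A\|\le\sqrt{\varepsilon m}$. Take a solution of (1). Let $\rho^S$ be $\rho$ with its anchor entries replaced by zero, and put
$$\Omega_1:=n\operatorname{Diag}(\rho^S)-\omega.$$
By (4), the source rows of $\Omega_1[e,X]$ vanish. Its anchor rows form the matrix $-nF$.

Suppose first that $m\ge k$. Then $\|R_A\|^2\le(m/k)\|R\|_{(k)}^2\le C\varepsilon^2m$, and Lemma 4.2(c) gives $\|V_A\|+\|F\|\le C\sqrt{\varepsilon m}$. In particular, $t$ is bounded. By (P3), the matrix $K:=[e,X]_A$ has full row or column rank, and its pseudoinverse satisfies $\|K^+\|_2\le C\varepsilon^{-1/4}/\sqrt m$.

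The matrix $K^TF=-[e,X]^T\Omega_1[e,X]/n$ is symmetric. We claim that $FK^+K=F$. This is clear if $K$ has full column rank. If $K$ has full row rank and $Kz=0$, then $K^TFz=F^TKz=0$, so $Fz=0$, which proves the claim. Therefore
$$\Lambda:=FK^++(FK^+)^T(I-KK^+)$$
is symmetric and satisfies $\Lambda K=F$ and $\|\Lambda\|_2\le C\varepsilon^{1/4}$. We pad it with zeros to obtain an element of $\mathcal M$.

If $m<k$, put $\Lambda:=0$. When $1\le m<k$, we have $k\ge2$ and hence $k\le2s$. Lemma 4.2(c) then gives $\|F\|^2\le Ck\le Cs$.

Let $\zeta_i:=\max\{-\rho_i,0\}$ at irregular sources and $\zeta_i:=0$ elsewhere. By Lemma 4.2(b), $\zeta_i\le3\lambda$. Define
$$\Omega:=\Omega_1+n\Lambda+n\operatorname{Diag}(\zeta).$$
Then $\Omega+\omega\in\mathcal M$. By (11) and $\|\omega\|_2\le C\varepsilon n$,
$$\Omega\succeq-(2\lambda-c_0+o(1))\,nI.$$
Since $\lambda_{\min}(X^TX)=(\lambda+o(1))n$, Lemma 3.1 applies with $b=c_0/(4\lambda)$.

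The source rows of $\Omega[e,X]$ are $n\zeta_i(1,x_i)$, and their squared lengths sum to at most $Cn^2E$. The anchor rows vanish unless $1\le m<k$, in which case they contribute at most $Cn^2s$. Hence
$$v_p-v_d\le C\|\Omega[e,X]\|^2/n\le Cns.$$
If $s<1$, then $E=0$ and $k=1$. Thus $\Omega[e,X]=0$, and the second part of Lemma 3.1 applies. ∎

*Proof of Thm. 1.1(i):* Choose $\gamma$ with $3\gamma<\delta\tau$. Since $\varepsilon^2=(1-\delta)^2\tau^2/(2\log n)$, we have $s\to0$. Apply Prop. 5.1. ∎

### B. A Small Gap Forces Stability

From now on we assume the hypotheses of Thm. 1.1(ii). The next lemma says that moving a small set of sources exerts, through the noise, a definite force on the others.

**Lemma 5.2:** Whp, for every $T\subset S$ with $|T|\le\sqrt\varepsilon\,n$ and every $Z\in\mathbb R^{n\times r}$ supported on the rows in $T$,
$$\sum_{i\in S\setminus T}\big(p_i^T\Sigma^{-1}(GZ)_i\big)^2\ge c\,\varepsilon^2\|Z\|^2.$$

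*Proof:* Fix $T$ and $Z$ with $\|Z\|=1$. The variables $p_i^T\Sigma^{-1}(WZ)_i$, $i\in S\setminus T$, are independent centered Gaussians with variances $\|Z\Sigma^{-1}p_i\|^2$. These variances are bounded. By (P2) and $|T|=o(n)$, their sum is at least $cn$. By Bernstein's inequality, the sum of squares of the variables is at least a positive constant times $n$, except with probability $\exp(-cn)$.

On the event $\|W\|_2\le C\sqrt n$, the vector of these variables is a $C\sqrt n$-Lipschitz function of $Z$. It thus suffices to treat a net of small constant mesh for each $T$. There are only $\exp(o(n))$ choices of $T$ and a net point. Finally, $G=\varepsilon W/\sqrt n$. ∎

Let $\mathcal G$ be the set of noise matrices for which $\|G\|_2\le C\varepsilon$ and the conclusions of Prop. 4.3 and Lemma 5.2 hold.

**Lemma 5.3:** Let $W,W'\in\mathcal G$. Let $X,X'$ be configurations of corresponding solutions of (1), chosen as in Sect. IV-B, whose parameters differ by at most $1/n$. If the duality gap for $W$ is at most $n\ell^2$, where $\ell\ge1$, then
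$$\|X'-X\|\le\varepsilon^{-3}\big(\|W'-W\|+\ell\big).$$

*Proof:* Put $\Delta:=X'-X$ and $d:=h'-h$, and suppose that the inequality fails. Then
$$\|W'-W\|\le\varepsilon^3\|\Delta\|,\qquad 1\le\ell\le\varepsilon^3\|\Delta\|.$$
The two problems have the same feasible set. Lemma 3.2 and the optimality of $Y'$ for $D'$ give
$$\tfrac n2\|d\|^2\le\sigma\langle W'-W,\,Y'-Y\rangle+2n\ell^2.$$
Since $\|Y'-Y\|\le C\sqrt n(\|d\|+\|\Delta\|)$, this yields $\|d\|^2\le C\varepsilon^4\|\Delta\|(\|d\|+\|\Delta\|)$. Using also (10), we obtain
$$\|d\|+\|\rho'-\rho\|+\|(G'-G)X'\|\le C\varepsilon^2\|\Delta\|.\tag{18}$$
The closeness of the parameters gives $\|\Delta_A\|\le C/\sqrt n\le\varepsilon^2\|\Delta\|$.

Let $T$ be the set of sources at which one of $|v_i|,|v_i'|,|\rho_i|$ exceeds $\sqrt\varepsilon$. By Lemma 4.2(a), $|T|\le C\varepsilon n$. Subtracting the two versions of (9) and using (18), we get
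$$\sum_{i\in S\setminus T}\big|(2\Sigma+Q_1+\rho_iI)\Delta_i+(G\Delta)_i\big|^2\le C\varepsilon^4\|\Delta\|^2.\tag{19}$$
It follows that $\|\Delta_{S\setminus T}\|\le C\varepsilon\|\Delta\|$.

Let $Z$ agree with $\Delta$ on $T$ and vanish elsewhere. Then $\|\Delta-Z\|\le C\varepsilon\|\Delta\|$. Substituting this into (19) gives
$$\sum_{i\in S\setminus T}|2\Sigma\Delta_i+(GZ)_i|^2\le C\varepsilon^3\|\Delta\|^2.$$
On the other hand, $2p_i^T\Delta_i=d_i-(v_i+v_i')^T\Delta_i$, so
$$\sum_{i\in S\setminus T}(2p_i^T\Delta_i)^2\le C\varepsilon^3\|\Delta\|^2.$$
The last two inequalities imply
$$\sum_{i\in S\setminus T}\big(p_i^T\Sigma^{-1}(GZ)_i\big)^2\le C\varepsilon^3\|\Delta\|^2.$$
As $\|Z\|\ge\|\Delta\|/2>0$ and $\varepsilon\to0$, this contradicts Lemma 5.2. ∎

### C. The Hard Case Prevents Stability

Take $\gamma$ so small that
$$6\gamma<\delta\tau,\qquad(\tau+5\gamma)^2<\tfrac32(\tau-3\gamma)^2.\tag{20}$$
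Put
$$\ell^2:=n\exp\Big(-\frac{(\tau+6\gamma)^2}{2\varepsilon^2}\Big),\qquad\mu^2:=n\exp\Big(-\frac{(\tau+5\gamma)^2}{2\varepsilon^2}\Big).$$
From (20), $\sigma\ge(1+\delta)\sigma_*$ and $\varepsilon\to0$, we get
$$\mu\ge\ell\ge n^c,\qquad k+\varepsilon^{-8}\ell^2=o(\mu^2).\tag{21}$$

**Proposition 5.4:** Whp, $v_p-v_d>n\ell^2$.

*Proof:* For each $W\in\mathcal G$ choose a solution $X(W)$ and its parameter. By Lemma 4.2(a), the possible parameters are covered by $n^C$ fixed cells of diameter $1/n$. Fix one cell. Let $\mathcal Z$ be the set of $W\in\mathcal G$ whose parameter lies in this cell and whose gap is at most $n\ell^2$. It suffices to show that $\mathcal Z$ is contained in an event of probability at most $\exp(-n^c)$.

*Step 1: Extension.* Take a maximal $\ell$-separated subset of $\mathcal Z$. By Lemma 5.3, the map $X(\cdot)$ is $2\varepsilon^{-3}$-Lipschitz on this subset. Extend it, with the same constant, to a map $\widetilde X$ on the space of all noise matrices. By maximality and Lemma 5.3,
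$$\|\widetilde X(W)-X(W)\|\le4\varepsilon^{-3}\ell\qquad\text{for }W\in\mathcal Z.\tag{22}$$

*Step 2: A statistic that is small on $\mathcal Z$.* By the definition of $\tau$ and continuity, there are $p_0\in\operatorname{supp}\nu$ and $x_0$ with $\Pi x_0\ne0$ such that
$$y_0:=\Phi(x_0)-2\lambda N(x_0)\quad\text{satisfies}\quad|y_0-\Phi(p_0)|<\tau+\gamma.$$
These choices depend only on $\nu$ and $\gamma$. Note that $\Pi y_0=0$ by (7). Take $\beta$ from Lemma 4.1(c).

Let $S_0$ be the set of sources with $|\Phi(p_i)-\Phi(p_0)|\le\gamma$. By the law of large numbers, we may add $|S_0|\ge cn$ to the assumed properties of the positions.

Let $\chi$ be the projection onto the unit ball of $\mathcal V$. For $i\in S_0$ and every noise matrix $W$, define
$$f_i:=\Pi y_i+(\beta-|\Pi y_i|)_+\,\chi(\Pi\widetilde X_i),$$
$$g_i:=\min\big\{(3\beta-|y_i-y_0|)_+,\ (\beta^2/2-|f_i|)_+\big\}.$$
The map $W\mapsto\phi$ is $C\varepsilon$-Lipschitz. Hence the vectors $f=(f_i)$ and $g=(g_i)$ are $C\varepsilon^{-3}$-Lipschitz functions of $W$. Also $0\le g_i\le1$.

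Let $W\in\mathcal Z$. By Prop. 4.3 and (22), all but $k+16\varepsilon^{-8}\ell^2$ indices satisfy $|R_i|\le C\varepsilon$ and $|\widetilde X_i-x_i|\le\varepsilon$. We claim that $g_i=0$ at each such index in $S_0$.

We may assume $|y_i-y_0|<3\beta$. By Lemma 4.2(b), $x_i$ is bounded and $|u_i|\le C\varepsilon$. Lemma 4.1(c) then gives $|\Pi x_i|\ge\beta$. By (7) and $\rho_i\ge-2\lambda-C\varepsilon$, the vector $\Pi y_i$ is within $C\varepsilon$ of a nonnegative multiple of $\Pi x_i$. Taking the component of $f_i$ along $\Pi x_i$, we get
$$|f_i|\ge|\Pi y_i|+\beta(\beta-|\Pi y_i|)_+-C\varepsilon\ge\beta^2-C\varepsilon.$$
This proves the claim. By (21),
$$\|g\|\le\mu/2\qquad\text{on }\mathcal Z.\tag{23}$$

*Step 3: The statistic is large on average.* Fix $i\in S_0$. The covariance matrix of $\phi_i$ is $\varepsilon^2(I+o(1))$. Gaussian regression therefore gives $W=W^\perp+\mathcal T\phi_i$, where $W^\perp$ is independent of $\phi_i$ and the linear map $\mathcal T$ has norm at most $C/\varepsilon$. Condition on $W^\perp$. Then $f_i$ is a $C\varepsilon^{-4}$-Lipschitz function of $y_i\in\mathbb R^{r+1}$.

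Consider the disk of points $y_i=y_0+(z,0)$, with $z\in\mathcal V$ and $|z|\le\beta$. The map $f_i$ takes values in $\mathcal V$, and it equals $z$ on the boundary of the disk. By Brouwer's theorem it has a zero in the disk.

On the ball in $\mathbb R^{r+1}$ of radius $c\varepsilon^4$ about this zero, we have $g_i\ge\beta^2/4$ and $|\phi_i|\le\tau+4\gamma$. Integrating the Gaussian density over this ball, and then averaging over $W^\perp$, gives
$$\mathbb Eg_i^2\ge c\,\varepsilon^{3(r+1)}\exp\Big(-\frac{(\tau+4\gamma)^2+o(1)}{2\varepsilon^2}\Big).$$
Summing over $S_0$, we obtain $\mathbb E\|g\|^2\ge\mu^2$.

*Step 4: Concentration.* The function $\|g\|$ is $C\varepsilon^{-3}$-Lipschitz in the free entries of $W$. Its variance is therefore at most $C\varepsilon^{-6}\le C\log^3n$, so $\mathbb E\|g\|\ge3\mu/4$. Gaussian concentration and (21) give
$$\mathbb P(\|g\|\le\mu/2)\le\exp(-c\,\varepsilon^6\mu^2)\le\exp(-n^c).$$
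By (23), this event contains $\mathcal Z$. A union bound over the cells completes the proof. ∎

*Proof of Thm. 1.1(ii):* For every sufficiently small fixed $\gamma>0$, Props. 5.1 and 5.4 show that whp
$$n^2\exp\Big(-\frac{(\tau+6\gamma)^2}{2\varepsilon^2}\Big)<v_p-v_d\le Cn^2\exp\Big(-\frac{(\tau-3\gamma)^2}{2\varepsilon^2}\Big).$$
Since $\varepsilon^2=\sigma^2/n\to0$ and $\gamma$ is arbitrary, the result follows. ∎

## VI. EXAMPLES

**Example 6.1:** Let $\nu$ be uniform on a convex body. The support contains the centroid, so
$$\sigma_*=\lambda_{\min}(\Sigma)\sqrt{2n/\log n}.$$
For a rectangle with shorter side $a$, this gives $\sigma_*^2=a^4n/(72\log n)$, whatever the length of the longer side. The threshold is the same with no anchors, with four anchors, and with $90\%$ of the nodes as anchors.

**Example 6.2:** Let $\nu$ be uniform on the unit sphere of $\mathbb R^r$, with $r\ge2$. Here $\Sigma=I/r$, and $\mathcal H$ is the half-line $\{(0,z):z\ge2/r\}$. Thus $\tau^2=4/r$ and $\sigma_*^2=2n/(r\log n)$. This is $r$ times the threshold variance of a distribution that has the same covariance and whose support contains the centroid.

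## VII. CONCLUSION

On random networks with complete measurements and Gaussian errors, the Lagrangian dual of [11] solves the multiple-source LS problem globally up to the noise level $\tau\sqrt{n/(2\log n)}$, and the constant is sharp. Both the threshold and the exponent of the gap above it, for $\sigma=o(\sqrt n)$, are determined by the hard case of the single-source GTRS.

Three questions remain. Thm. 1.1 does not describe the critical window $\sigma=(1+o(1))\sigma_*$. It does not cover measurements limited by a radio range. Finally, a positive gap is a limitation of this dual, and we do not know how far above $\sigma_*$ another polynomial-time method can find the exact minimizer.
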